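# Rough Curriculums: Sharp Regularity Thresholds for Mini-Batch Curriculum Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

SPADE, the training algorithm of MentorNet, updates a network and its sample weights together by mini-batch gradient steps. Its convergence theorem requires the curriculum to have a Lipschitz gradient. We show that much less is needed. For nonincreasing Robbins–Monro steps, it suffices that the curriculum be a smooth function plus per-sample terms whose derivatives have *finite quadratic variation*. These derivatives may jump in both directions, even on a dense set, and no weak convexity, definability or Sard condition is assumed. For arbitrary Robbins–Monro steps, a $1/3$-Hölder gradient suffices. In both cases the model gradient vanishes almost surely and in mean square, and accumulation points are stationary in the weights as well. A counterexample with two samples shows that the exponents $2$ and $1/3$ are optimal.

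## 1. Introduction

Jiang et al. (2018) showed that deep networks can be trained on corrupted labels if a curriculum decides how much weight each sample receives. Their algorithm, SPADE, updates the weights $v$ and the model parameters $w$ on each mini-batch. Their Theorem 1 states that $\mathbb E\|\nabla_w\mathbb F(w^t,v^t)\|^2\to0$ for the training objective $\mathbb F$. It assumes that the curriculum $G$ has a Lipschitz gradient and that the steps satisfy the Robbins–Monro conditions
$$\sum_t\alpha_t=\infty,\qquad \sum_t\alpha_t^2<\infty. \tag{1}$$

This paper asks how irregular $G$ can be before that conclusion fails. Later work on stochastic optimization leaves two gaps. First, the main nonsmooth theories need either weak convexity or a Sard-type property of the whole objective. One concave kink in $G$ destroys the former, and the latter can fail even when all losses have Lipschitz gradients. Second, the general analysis for $\gamma$-Hölder gradients needs $\sum_t\alpha_t^{1+\gamma}<\infty$, which is stronger than (1) for every $\gamma<1$.

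The difficulty is that a gradient step across a kink can raise $\mathbb F$ by order $\alpha_t$, and these increases need not be summable. We therefore remove from the range of each weight a small set on which the derivative changes too quickly, and we measure the weight by the length of what remains. Descent holds, up to summable errors, for the resulting surrogate objective. The algorithm is unchanged.

We make three contributions.

- We prove convergence of SPADE for curriculums whose per-sample derivatives have finite quadratic variation, with the same $O(T^{-1/2})$ rate as in the smooth case. The same framework covers $1/3$-Hölder gradients.
- We obtain almost sure convergence and stationarity of the constrained weights, which the original theorem does not provide.
- We show that both exponents are optimal. For steps of order $t^{-a}$ with $1/2<a<1$, we find the exact thresholds, including the endpoints.

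## 2. Preliminary on Curriculum Learning

Let $\ell_i(w)$ be the loss of the student network on sample $i$. The objective of Jiang et al. (2018), which builds on Kumar et al. (2010), is
$$\mathbb F(w,v)=\frac1n\sum_{i=1}^n v_i\ell_i(w)+G(v)+\theta\|w\|^2,\qquad w\in\mathbb R^d,\ v\in[0,1]^n. \tag{2}$$
Norms are Euclidean, $|B|$ is the Lebesgue measure of $B$, and $c,C$ are positive constants that may change from line to line. Our assumption on the student is the following.

**(L)** Each $\ell_i$ is nonnegative, Lipschitz, and has a Lipschitz gradient. Either $\theta>0$, or $\theta=0$ and the losses are bounded.

The original statement asks only for differentiable Lipschitz losses. Its proof also uses Lipschitz continuity of $\nabla_w\mathbb F$ and a uniform bound on the gradients along the run, both of which (L) supplies.

**Remark 1.** *Differentiability and Lipschitz continuity of the losses do not suffice for convergence under (1), even when $G$ is linear.*

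Appendix A gives an example. From here on we keep (L) and study the hypothesis on $G$.

## 3. Rough Curriculums

### 3.1. Two Classes of Curriculums

For $p\ge1$ and $h:[0,1]\to\mathbb R$, let
$$\operatorname{Var}_p(h)=\sup_{0\le x_0<\dots<x_k\le1}\ \sum_j|h(x_{j+1})-h(x_j)|^p .$$
If this is finite, then $h$ is bounded, Borel, and has one-sided limits everywhere. Each class below specifies the bounded field $g$ that the algorithm uses as the derivative of $G$.

**(V$_p$)** $G(v)=G_0(v)+\sum_i\int_0^{v_i}h_i(u)\,du$, where $\nabla G_0$ is Lipschitz on the cube and $\operatorname{Var}_p(h_i)<\infty$. Here $g_i(v)=\partial_iG_0(v)+h_i(v_i)$.

**(H$_\gamma$)** $G$ is differentiable on the cube and $g=\nabla G$ is $\gamma$-Hölder, where $0<\gamma<1$. No separability is required.

A curriculum with Lipschitz gradient lies in all of these classes. Class (V$_1$) already allows each per-sample term to be any difference of Lipschitz convex functions. An example is $\min(|v_i-\frac12|,\frac14)$, which is neither differentiable nor weakly convex. The classes (V$_p$) grow with $p$.

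Let $g_i^+$ and $g_i^-$ be the upper and lower semicontinuous envelopes of $g_i$. We call $(w,v)$ *stationary* if $\nabla_w\mathbb F(w,v)=0$ and, for every $i$,
$$v_i<1\ \Rightarrow\ \tfrac1n\ell_i(w)+g_i^+(v)\ge0,\qquad v_i>0\ \Rightarrow\ \tfrac1n\ell_i(w)+g_i^-(v)\le0. \tag{3}$$
For continuous $g$ these are the KKT conditions of (2). Under (V$_p$) they express Clarke stationarity, provided each value of $h_i$ lies in the convex hull of its one-sided limits.

### 3.2. Discussions

A function of finite $p$-variation can be badly discontinuous, but its rapid changes are confined to a set of small measure. This is enough to recover descent. Let $\Pi$ denote clipping to $[0,1]$.

**Proposition 1.** *Assume (V$_p$) and let $0<e\le1$. There are Borel sets $B_{i,e}\subset[0,1]$ with $|B_{i,e}|\le10e\operatorname{Var}_p(h_i)$ such that*
$$|h_i(u)-h_i(x)|\le e+\frac{|u-x|}{2e^p}\qquad\text{for all }u\in[0,1]\setminus B_{i,e},\ x\in[0,1]. \tag{4}$$
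*Define surrogate weights $\psi_e(v)_i=|[0,v_i]\setminus B_{i,e}|$ and the surrogate objective*
$$\mathbb F_e(w,v)=\frac1n\sum_i\psi_e(v)_i\,\ell_i(w)+G_0(\psi_e(v))+\sum_i\int_{[0,v_i]\setminus B_{i,e}}h_i+\theta\|w\|^2 .$$
*Let $0<\alpha\le e^p$. Suppose each $v_i'$ equals either $v_i$ or $\Pi\big(v_i-\alpha[\ell_i(w)/n+g_i(v)]\big)$. Then, with $C$ depending only on $G$ and its decomposition,*
$$\mathbb F_e(w,v')-\mathbb F_e(w,v)\le-\frac{\|\psi_e(v')-\psi_e(v)\|^2}{4\alpha}+C\alpha e^2+C\|v'-v\|^2. \tag{5}$$

The proof is in Appendix C. The surrogate weights are within $O(e)$ of the true ones, so the student's update has a bias of $O(e)$ with respect to $\mathbb F_e$. This bias costs $O(\alpha e^2)$ per step. With $e=\alpha^{1/p}$ the cost is $O(\alpha^{1+2/p})$, which for $p=2$ has the same order as the cost of mini-batch noise.

## 4. The Algorithm

Fix $(w^0,v^0)$ and deterministic steps $\alpha_t>0$. At time $t$, SPADE draws a uniformly random set $\Xi_t$ of $b$ indices, independently of the past, and sets
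$$v_i^{t+1}=\begin{cases}\Pi\big(v_i^t-\alpha_t[\ell_i(w^t)/n+g_i(v^t)]\big),&i\in\Xi_t,\\ v_i^t,&i\notin\Xi_t,\end{cases} \tag{6}$$
$$w^{t+1}=w^t-\alpha_t\Big(\frac1b\sum_{i\in\Xi_t}v_i^{t+1}\nabla\ell_i(w^t)+2\theta w^t\Big). \tag{7}$$
This is Algorithm 1 of Jiang et al. (2018) for a given $G$, with the constraint on $v$ made explicit. The same batch is used in both updates.

**Theorem 1.** *Assume (L) and either (V$_p$) or (H$_\gamma$). Put*
$$\varepsilon_t=\Big(\sup_{s\ge t}\alpha_s\Big)^{1/p}\ \text{ under (V}_p),\qquad \varepsilon_t=\alpha_t^{\gamma/(1-\gamma)}\ \text{ under (H}_\gamma).$$

*(a) If all $\alpha_t\le1/(1+2\theta)$, then there is a constant $C$, independent of $T$ and of the steps, such that*
$$\sum_{t<T}\alpha_t\,\mathbb E\|\nabla_w\mathbb F(w^t,v^t)\|^2\le C\Big(1+\sum_{t<T}(\alpha_t^2+\alpha_t\varepsilon_t^2)\Big).$$

*(b) If (1) holds and $\sum_t\alpha_t\varepsilon_t^2<\infty$, then*
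$$\nabla_w\mathbb F(w^t,v^t)\to0\quad\text{almost surely and in mean square}. \tag{8}$$
*Moreover, almost surely every accumulation point of $(w^t,v^t)$ is stationary.*

*In particular, (b) applies under (V$_2$) to every nonincreasing sequence satisfying (1), and under (H$_{1/3}$) to every sequence satisfying (1).*

Appendix B contains the proof. Under (V$_2$) or (H$_{1/3}$), part (a) with the constant step $T^{-1/2}/(1+2\theta)$ gives
$$\frac1T\sum_{t<T}\mathbb E\|\nabla_w\mathbb F(w^t,v^t)\|^2=O(T^{-1/2}).$$

SPADE has a second mode, in which a trained MentorNet outputs the weights and $G$ is not used. For a fixed network acting on the loss, this mode reduces to ordinary SGD. We record this routine case for completeness.

**Remark 2.** *Replace the first line of (6) by $v_i^{t+1}=m_i(\ell_i(w^t))$, where each $m_i:[0,\infty)\to[0,1]$ is Lipschitz. Then (L) and (1) imply (8).*

## 5. Sharpness

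The next result shows that the extra summability condition in Theorem 1 reflects a real failure of the algorithm.

**Theorem 2.** *There is a dimension $d$ with the following property. Let $1/2<a<1$ and $\theta\ge0$, and put*
$$p=\frac{2a}{1-a},\qquad\gamma=\frac{1-a}{1+a}.$$
*There exist an instance with $n=b=2$ satisfying (L), a separable curriculum satisfying both (V$_p$) and (H$_\gamma$), an initial point, and nonincreasing steps $\alpha_t\asymp(t+1)^{-a}$ such that the iterates are bounded and*
$$\limsup_{t\to\infty}\|\nabla_w\mathbb F(w^t,v^t)\|>0 .$$

The run is deterministic, so both forms of (8) fail. In the construction (Appendix D), roughness of $G$ keeps one weight oscillating with shrinking amplitude. The oscillation slowly drives the student uphill, and the student repeatedly falls back with a gradient of constant size.

**Corollary 1.** *Let $1/2<a<1$. Consider the assertion that (8) holds for all instances satisfying (L) and all nonincreasing steps $\alpha_t\asymp(t+1)^{-a}$. It is true on (V$_p$) if and only if $p<2a/(1-a)$. It is true on (H$_\gamma$) if and only if $\gamma>(1-a)/(1+a)$.*

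Sufficiency is Theorem 1(b). Necessity follows from Theorem 2 because the classes are nested. Letting $a\downarrow1/2$ shows that the last sentence of Theorem 1 is false for every $p>2$ and for every $\gamma<1/3$.

Table 1 compares the guarantees. Its three middle rows concern general stochastic gradient methods, and we list what their hypotheses would require of (2).

*Table 1. Guarantees for steps $\alpha_t\asymp t^{-a}$, $a\le1$.*

| Analysis | Requirement | Steps | Conclusion |
|---|---|---|---|
| Jiang et al. (2018) | $\nabla G$ Lipschitz | $a>\frac12$ | last iterate, $w$ only |
| Lei et al. (2020) | (H$_\gamma$) | $a>\frac1{1+\gamma}$ | gradient at the best iterate |
| Davis et al. (2020) | Sard and descent conditions on $\mathbb F$ | $a>\frac12$ | accumulation points |
| Li & Milzarek (2022) | $G$ weakly convex | $a>\frac12$ | last iterate |
| **Theorem 1** | (V$_p$), $p\ge2$ | $a>\frac p{p+2}$ | (8) and stationarity |
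| **Theorem 1** | (H$_\gamma$), $\gamma\le\frac13$ | $a>\frac{1-\gamma}{1+\gamma}$ | (8) and stationarity |

## 6. Related Work

Curriculum learning is due to Bengio et al. (2009), and Kumar et al. (2010) cast it as joint optimization over a model and sample weights. Meng et al. (2015) identified the latent objective of this scheme, which we use in Remark 2. Ma et al. (2017) proved convergence of the alternating scheme to critical points of that objective. Jiang et al. (2018) introduced the mini-batch version studied here.

For smooth nonconvex SGD, almost sure convergence of the gradient was proved by Bertsekas & Tsitsiklis (2000). Our passage from a summable series to a limit is the standard one from this literature. Davis & Drusvyatskiy (2019) obtained rates for weakly convex functions through the Moreau envelope, and Li & Milzarek (2022) obtained last-iterate convergence. Rahimi & Ahookhosh (2026) study a relative form of weak convexity. Davis et al. (2020) treat tame functions, and Chzhen & Schechtman (2026) study rates for semialgebraic ones. Jin et al. (2025) relax (1) for $d$-times differentiable objectives by means of Sard's theorem. The hypotheses of Theorem 1 imply neither weak convexity, nor tameness, nor a Sard property.

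For Hölder gradients, Lei et al. (2020) analyze SGD, and Maia & Gutman (2024) analyze randomized coordinate descent with gradient-dependent steps. The Hölder case of Theorem 1 is the easier one. It applies, to the weights alone, the known device of absorbing a Hölder remainder into a quadratic term (Devolder et al., 2014). The exceptional sets in Proposition 1 are in the spirit of Lipschitz truncation (Acerbi & Fusco, 1984). We know of no earlier use of such sets to build a Lyapunov function for a gradient method.

Our counterexample draws on the idea of Whitney (1935) of a function that is not constant on a curve of critical points. Prescribing a trajectory and then fitting an objective to it is a familiar method for lower bounds (Drori & Shamir, 2020). Other pathologies of subgradient methods appear in Daniilidis & Drusvyatskiy (2020) and Ríos-Zertuche (2020).

## 7. Conclusions

SPADE keeps its convergence guarantee for curriculums whose derivatives have finite quadratic variation or are $1/3$-Hölder, and neither exponent can be improved. We have not determined whether the supremum in the definition of $\varepsilon_t$ is needed for nonmonotone steps. We also leave open whether the counterexample can be realized with $b<n$.

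## References

- Acerbi, E. and Fusco, N. Semicontinuity problems in the calculus of variations. *Arch. Rational Mech. Anal.*, 86, 1984.
- Assouad, P. Plongements lipschitziens dans $\mathbb R^n$. *Bull. Soc. Math. France*, 111, 1983.
- Azagra, D., Le Gruyer, E., and Mudarra, C. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. *J. Funct. Anal.*, 274, 2018.
- Bengio, Y., Louradour, J., Collobert, R., and Weston, J. Curriculum learning. *ICML*, 2009.
- Bertsekas, D. and Tsitsiklis, J. Gradient convergence in gradient methods with errors. *SIAM J. Optim.*, 10, 2000.
- Chzhen, E. and Schechtman, S. On convergence rates of subgradient descent on semialgebraic functions. arXiv:2604.17060, 2026.
- Daniilidis, A. and Drusvyatskiy, D. Pathological subgradient dynamics. *SIAM J. Optim.*, 30, 2020.
- Davis, D. and Drusvyatskiy, D. Stochastic model-based minimization of weakly convex functions. *SIAM J. Optim.*, 29, 2019.
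- Davis, D., Drusvyatskiy, D., Kakade, S., and Lee, J. Stochastic subgradient method converges on tame functions. *Found. Comput. Math.*, 20, 2020.
- Devolder, O., Glineur, F., and Nesterov, Y. First-order methods of smooth convex optimization with inexact oracle. *Math. Program.*, 146, 2014.
- Drori, Y. and Shamir, O. The complexity of finding stationary points with stochastic gradient descent. *ICML*, 2020.
- Jiang, L., Zhou, Z., Leung, T., Li, L.-J., and Fei-Fei, L. MentorNet: Learning data-driven curriculum for very deep neural networks on corrupted labels. *ICML*, 2018. arXiv:1712.05055.
- Jin, R., Cheng, D., Qiao, H., Shi, X., Liu, S., and Zhang, B. Stochastic gradient descent in non-convex problems: Asymptotic convergence with relaxed step-size via stopping time methods. arXiv:2504.12601, 2025.
- Kumar, M. P., Packer, B., and Koller, D. Self-paced learning for latent variable models. *NIPS*, 2010.
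- Lei, Y., Hu, T., Li, G., and Tang, K. Stochastic gradient descent for nonconvex learning without bounded gradient assumptions. *IEEE TNNLS*, 2020. arXiv:1902.00908.
- Li, X. and Milzarek, A. A unified convergence theorem for stochastic optimization methods. arXiv:2206.03907, 2022.
- Ma, Z., Liu, S., and Meng, D. On convergence property of implicit self-paced objective. arXiv:1703.09923, 2017.
- Maia, L. F. and Gutman, D. H. The randomized block coordinate descent method in the Hölder smooth setting. arXiv:2403.08080, 2024.
- Meng, D., Zhao, Q., and Jiang, L. What objective does self-paced learning indeed optimize? arXiv:1511.06049, 2015.
- Rahimi, M. and Ahookhosh, M. Relative weak convexity and projected subgradient methods: Analysis and convergence. arXiv:2606.30138, 2026.
- Ríos-Zertuche, R. Examples of pathological dynamics of the subgradient method for Lipschitz path-differentiable functions. arXiv:2007.11699, 2020.
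- Whitney, H. A function not constant on a connected set of critical points. *Duke Math. J.*, 1, 1935.

# Supplementary Materials

## A. Derivation of Remarks 1 and 2

**Remark 1.** Take $n=b=d=1$, $\theta=0$, $G(v)=-2v$, and
$$\ell(w)=1-\frac{\zeta(w)\,w^2}{2\pi}\sin\frac{2\pi}{|w|},\qquad \ell(0)=1 .$$
Here $\zeta:\mathbb R\to[0,1]$ is smooth, equals $1$ near $[-1,1]$, and is supported in $[-2,2]$. The loss is differentiable and Lipschitz, with $0<\ell<2$ and $\ell'(\pm1/k)=\pm1$ for all integers $k\ge1$.

Start at $w^0=v^0=1$ and use $\alpha_t=\frac1{t+1}+\frac1{t+2}$. Then $v^t=1$ and $w^t=(-1)^t/(t+1)$, so $|\nabla_w\mathbb F(w^t,v^t)|=1$ for all $t$.

**Remark 2.** Update (7) is now unbiased SGD on
$$f(w)=\frac1n\sum_i\int_0^{\ell_i(w)}m_i(x)\,dx+\theta\|w\|^2 .$$
This function is nonnegative and has a Lipschitz gradient. The update directions are bounded as in Step 1 of Appendix B. The descent lemma gives $\sum_t\alpha_t\mathbb E\|\nabla f(w^t)\|^2<\infty$, and the argument of Step 4 there gives $\nabla f(w^t)\to0$ almost surely.

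The martingale $\sum_t\alpha_t(\mathbf 1\{i\in\Xi_t\}-b/n)$ converges almost surely. Hence the sum of the steps since $i$ was last sampled tends to zero, and $v_i^t-m_i(\ell_i(w^t))\to0$. It follows that $\nabla_w\mathbb F(w^t,v^t)-\nabla f(w^t)\to0$. Bounded convergence completes (8).

## B. Proof of Theorem 1

We may assume $\alpha_t\le1/(1+2\theta)$ for all $t$. In part (b), this amounts to restarting at a fixed time, at which the state has finitely many possible values. Write $D_t=\nabla_w\mathbb F(w^t,v^t)$, and let $\mathbb E_t$ denote expectation given $\Xi_0,\dots,\Xi_{t-1}$.

**Step 1: uniform bounds.** Let $M$ bound all $\|\nabla\ell_i\|$. If $\theta>0$, then $\|w^{t+1}\|\le(1-2\theta\alpha_t)\|w^t\|+\alpha_tM$, so $\|w^t\|\le\max(\|w^0\|,M/(2\theta))$. In both cases of (L), therefore, $\ell_i(w^t)$ and $\theta\|w^t\|$ are bounded by a deterministic constant. Since $g$ is bounded and $\nabla_w\mathbb F$ is Lipschitz in $(w,v)$,
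$$\|D_t\|\le C,\qquad \|w^{t+1}-w^t\|+\|v^{t+1}-v^t\|+\|D_{t+1}-D_t\|\le C\alpha_t. \tag{9}$$

**Step 2: the weight update.** Under (V$_p$), let $e_t$ be the smallest number of the form $2^{-j}$, $j\ge0$, with $e_t\ge\varepsilon_t$. Then $e_t$ is nonincreasing, $e_t<2\varepsilon_t$, and $\alpha_t\le e_t^p$. Set
$$\Phi_t=\mathbb F_{e_t},\qquad\mu^t=\psi_{e_t}(v^{t+1})-\psi_{e_t}(v^t).$$
Under (H$_\gamma$), set $\Phi_t=\mathbb F$ and $\mu^t=v^{t+1}-v^t$. We claim that in both cases
$$\Phi_t(w^t,v^{t+1})\le\Phi_t(w^t,v^t)-\frac{\|\mu^t\|^2}{4\alpha_t}+C(\alpha_t^2+\alpha_t\varepsilon_t^2). \tag{10}$$

Under (V$_p$) this follows from (5) and (9). Under (H$_\gamma$), the clipped step satisfies $\langle\nabla_v\mathbb F(w^t,v^t),\mu^t\rangle\le-\|\mu^t\|^2/\alpha_t$. So the change in $\mathbb F$ is at most $-\|\mu^t\|^2/\alpha_t+C\|\mu^t\|^{1+\gamma}$. For $x\ge0$, the quantity $Cx^{1+\gamma}-x^2/(2\alpha_t)$ is nonpositive unless $x^{1-\gamma}\le2C\alpha_t$. It is therefore at most $C'\alpha_t^{(1+\gamma)/(1-\gamma)}=C'\alpha_t\varepsilon_t^2$, which proves (10).

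**Step 3: the model update.** Each $\psi_e$ is $1$-Lipschitz, maps the cube to itself, and satisfies $\|\psi_e(v)-v\|\le Ce$. Hence $\nabla_w\Phi_t$ is Lipschitz in $(w,v)$, uniformly in $t$, and
$$\|\nabla_w\Phi_t(w^t,v^t)-D_t\|\le C\varepsilon_t.$$
Let $\widehat D_t=\frac1b\sum_{i\in\Xi_t}v_i^t\nabla\ell_i(w^t)+2\theta w^t$. This uses the old weights, so $\mathbb E_t\widehat D_t=D_t$. By (9), $w^{t+1}-w^t=-\alpha_t\widehat D_t+O(\alpha_t^2)$. The descent lemma in $w$, together with (9), gives
$$\Phi_t(w^{t+1},v^{t+1})-\Phi_t(w^t,v^{t+1})\le-\alpha_t\langle\nabla_w\Phi_t(w^t,v^t),\widehat D_t\rangle+C\alpha_t^2 .$$
The conditional expectation of the right side is at most
$$-\alpha_t\|D_t\|^2+C\alpha_t\varepsilon_t\|D_t\|+C\alpha_t^2\le-\tfrac12\alpha_t\|D_t\|^2+C(\alpha_t^2+\alpha_t\varepsilon_t^2). \tag{11}$$

**Step 4: summation.** Under (V$_p$), $|\mathbb F_e-\mathbb F|\le Ce$ at every iterate, because the losses there and the $h_i$ are bounded. Replacing $\Phi_t$ by $\Phi_{t+1}$ thus costs nothing if $e_{t+1}=e_t$, and at most $Ce_t$ otherwise. Each dyadic value is left at most once, so the total cost is at most $C\sum_j2^{-j}$. Under (H$_\gamma$) there is no such cost.

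Also $\Phi_t\ge-C$ and $\Phi_0(w^0,v^0)\le C$. Summing (10) and (11) yields
$$\sum_{t<T}\mathbb E\Big[\frac{\alpha_t}2\|D_t\|^2+\frac{\|\mu^t\|^2}{4\alpha_t}\Big]\le C\Big(1+\sum_{t<T}(\alpha_t^2+\alpha_t\varepsilon_t^2)\Big).$$
This proves (a). Under the hypotheses of (b), almost surely
$$\sum_t\alpha_t\|D_t\|^2<\infty,\qquad\sum_t\frac{\|\mu^t\|^2}{\alpha_t}<\infty. \tag{12}$$

Call the sum of the steps in a window of consecutive times its *duration*. Suppose $\|D_t\|\ge2\kappa>0$ infinitely often. By (9) and (1), there are arbitrarily late windows, of duration bounded below, on which $\|D_t\|\ge\kappa$. This contradicts (12). Hence $D_t\to0$ almost surely, and bounded convergence gives $\mathbb E\|D_t\|^2\to0$.

**Step 5: stationarity of the weights.** For each $i$, the martingale $\sum_t\alpha_t(\mathbf 1\{i\in\Xi_t\}-b/n)$ is bounded in $L^2$. Fix a sample path on which these martingales converge and (12) holds. Let $(w^*,v^*)$ be an accumulation point. By continuity, $\nabla_w\mathbb F(w^*,v^*)=0$.

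Suppose the first implication in (3) fails for some $i$; the second is symmetric. Then, for some $\kappa>0$, there is a neighborhood $U$ of $(w^*,v^*)$ on which
$$\ell_i(w)/n+g_i(v)\le-\kappa\qquad\text{and}\qquad v_i\le1-\kappa.$$
By (9), there are $\rho>0$ and arbitrarily late windows $[t,t')$ of duration between $\rho$ and $2\rho$ during which the iterates stay in $U$. In a late window, clipping is inactive in coordinate $i$ and $v_i$ is nondecreasing. Its total increase is at least
$$\kappa\sum_{t\le s<t'}\alpha_s\mathbf 1\{i\in\Xi_s\}\ge\frac{\kappa\rho b}{2n}.$$

Under (V$_p$), the union of the sets $B_{i,e_s}$ over $s\ge t$ has measure at most $Ce_t\to0$, because the scales are dyadic. The intervals traversed by $v_i$ in the window do not overlap. So in either class, $\sum_{t\le s<t'}\mu_i^s\ge\kappa\rho b/(4n)$ for late windows. By Cauchy–Schwarz,
$$\sum_{t\le s<t'}\frac{(\mu_i^s)^2}{\alpha_s}\ge\frac1{2\rho}\Big(\frac{\kappa\rho b}{4n}\Big)^2,$$
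which contradicts (12). ∎

## C. Proof of Proposition 1

**The exceptional sets.** Fix $i$. Suppose (4) fails at a point $u$, with witness $x$, and put $d_u=|h_i(u)-h_i(x)|$. Then $d_u>e$, and the closed interval $J_u$ with endpoints $u$ and $x$ satisfies
$$0<|J_u|<2e^pd_u\le2e\,d_u^p .$$
By the Vitali covering lemma, there is a countable disjoint subfamily of these intervals whose fivefold enlargements cover all of them. Let $B_{i,e}$ be the union of those enlargements, intersected with $[0,1]$. Disjointness gives $\sum d_u^p\le\operatorname{Var}_p(h_i)$ over the subfamily. Hence $|B_{i,e}|\le10e\operatorname{Var}_p(h_i)$, and (4) holds outside $B_{i,e}$.

**The descent inequality.** Write $\Delta_i=v_i'-v_i$, $\sigma_i=\operatorname{sgn}\Delta_i$ and $A_i=\ell_i(w)/n+g_i(v)$. Clipping can only shorten a step, so
$$\sigma_iA_i\le-|\Delta_i|/\alpha.$$
Let $E_i$ be the interval between $v_i$ and $v_i'$ with $B_{i,e}$ removed. Then $\psi_e(v')_i-\psi_e(v)_i=\sigma_i|E_i|$ and $|E_i|\le|\Delta_i|$. The descent lemma for $G_0$ gives
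$$\mathbb F_e(w,v')-\mathbb F_e(w,v)\le\sum_i\int_{E_i}\sigma_i\Big(\frac{\ell_i(w)}n+\partial_iG_0(\psi_e(v))+h_i(u)\Big)du+C\|v'-v\|^2 .$$

We have $|\partial_iG_0(\psi_e(v))-\partial_iG_0(v)|\le Ce$. For $u\in E_i$, inequality (4) with $x=v_i$, together with $\alpha\le e^p$, gives $|h_i(u)-h_i(v_i)|\le e+|\Delta_i|/(2\alpha)$. This holds even if $v_i$ itself lies in $B_{i,e}$. The integrand is therefore at most $-|\Delta_i|/(2\alpha)+Ce$, and the $i$-th integral is at most
$$-\frac{|E_i|^2}{2\alpha}+Ce|E_i|\le-\frac{|E_i|^2}{4\alpha}+C^2\alpha e^2 .$$
Summing over $i$ proves (5). ∎

## D. Proof of Theorem 2

We use two published results.

**Embedding** (a special case of Assouad, 1983). For some $m$ there is a map $\Gamma:\mathbb R/2\pi\mathbb Z\to\mathbb R^m$ with
$$c\operatorname{dist}(\omega,\omega')^{1/2}\le\|\Gamma(\omega)-\Gamma(\omega')\|\le C\operatorname{dist}(\omega,\omega')^{1/2}.$$

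**Extension** (the Whitney–Glaeser theorem; see Azagra et al., 2018). Let $S$ be any subset of a Euclidean space. Suppose a real function $P$ and a vector field $\nu$ on $S$ satisfy, for all $\xi,\xi'\in S$,
$$\|\nu(\xi')-\nu(\xi)\|\le C\|\xi'-\xi\|,\qquad|P(\xi')-P(\xi)-\langle\nu(\xi),\xi'-\xi\rangle|\le C\|\xi'-\xi\|^2. \tag{13}$$
Then $P$ extends to the whole space with a Lipschitz gradient that equals $\nu$ on $S$.

We first prescribe the trajectory and then fit the losses to it. The model is
$$w=(x,q,y,r,z)\in\mathbb R^m\times\mathbb R^2\times\mathbb R\times\mathbb R\times\mathbb R,$$
so $d=m+5$. The second weight will remain equal to $1$, and $v_t$ denotes the first. The symbol $\Delta$ denotes a forward difference in $t$. Note that $p>2$, $a=p/(p+2)$ and $\gamma=1/(p+1)$.

A constant $K\ge1$ is fixed in Step 5. The initial stage $k_0$ is then taken sufficiently large.

**Step 1: the steps and the weight.** Put $\delta(\tau)=(\tau\log\tau)^{-1/2}$ and, for $k\ge k_0$,
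$$\delta_k=\delta(4^k),\qquad N_k=\lceil2^{pk}\rceil,\qquad\beta_k=\frac1{2N_k},\qquad\eta_k=K(\delta_k-\delta_{k+1})\beta_k .$$
Then $\delta_k/3\le\delta_{k+1}\le\delta_k/2$. Parametrize the interval $I_k=[K\delta_{k+1},K\delta_k]\subset(0,1)$ by $u_k(j)=K\delta_k-j\eta_k$ for $0\le j\le2N_k$. Let $\varrho_k=2\beta_{k+1}/\beta_k$. Since $\varrho_k\to2^{1-p}$, we have $c\le\varrho_k\le1/2$.

- A *$k$-cycle* consists of $2N_k$ steps of size $\beta_k$. The weight visits $u_k(j)$ for
$$j=0,2,\dots,2N_k-2,\ \ 2N_k-1,2N_k-3,\dots,1,\ \ 0.$$
- A *$k$-transfer* consists of $2N_k+1$ steps of size $\beta_{k+1}$. The weight visits $u_k(j)$ for
$$j=0,\ \ \varrho_k,\varrho_k+1,\dots,\varrho_k+2N_k-1,\ \ 2N_k.$$

Stage $k$ consists of $4^k$ cycles followed by one transfer, and ends at $u_k(2N_k)=u_{k+1}(0)$. Run the stages $k_0,k_0+1,\dots$ in order. The steps are nonincreasing. Stage $k$ has $\asymp2^{(p+2)k}$ steps of size $\asymp2^{-pk}$, so $\alpha_t\asymp(t+1)^{-a}$.

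Let $\tau_t=4^{k_0}+\sum_{s<t}\alpha_s$. A cycle has duration $1$ and a transfer has duration at most $1$. During stage $k$ we therefore have $4^{k-1}\le\tau_t\le4^{k+1}$, and so $\delta(\tau_t)\asymp\delta_k$. Moreover,
$$|\Delta v_t|\le CK\delta(\tau_t)\alpha_t. \tag{14}$$
Call each cycle a *block*, except that each transfer is joined to the block preceding it.

Fix a smooth nonzero function $Y\ge0$ supported in $[0.6,0.9]$. On a $k$-cycle starting at time $\tau_*$, put $y(\tau)=\delta_kY(\tau-\tau_*)$. On transfers put $y=0$. Write $y_t=y(\tau_t)$.

Whenever $y_t\ne0$, the weight is rising, with $\Delta v_t/\alpha_t=2K(\delta_k-\delta_{k+1})\in[K\delta_k,2K\delta_k]$. Put $c_0=\frac12\int Y$. By convergence of Riemann sums, every block of stage $k$ satisfies
$$c_0K\delta_k^2\le\sum_{\rm block}y_t\Delta v_t\le CK\delta_k^2. \tag{15}$$

**Step 2: the curriculum.** At the visited points define
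$$\varphi(v_t)=y_t+\Delta v_t/\alpha_t. \tag{16}$$
This is consistent. A grid point is visited at the same phase of every cycle, and an interior transfer point is visited only once. At $u_k(0)$, a cycle and a transfer prescribe the same value $-2\eta_k/\beta_k=-\varrho_k\eta_k/\beta_{k+1}$.

Interpolate linearly between adjacent visited points, set $\varphi(0)=0$, and extend $\varphi$ as a constant above $K\delta_{k_0}$. The interval $I_k$ contains $4N_k+1$ nodes, at mutual distances at least $c\eta_k$, and $|\varphi|\le C\delta_k$ there. Also,
$$N_k\delta_k^p\le Ck^{-p/2}.$$
For $u,u'\in I_k$, using $1-\gamma=p\gamma$, we get
$$|\varphi(u)-\varphi(u')|\le C\min(\delta_k,N_k|u-u'|)\le C(N_k\delta_k^p)^\gamma|u-u'|^\gamma\le C|u-u'|^\gamma .$$
For points in adjacent intervals, pass through the common endpoint. If $u\in I_k$ and $u'\le K\delta_{k+2}$, then $|u-u'|\ge c\delta_k$ while $|\varphi(u)-\varphi(u')|\le C\delta_k$. Thus $\varphi$ is $\gamma$-Hölder on $[0,1]$.

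To bound the variation, it suffices to consider partitions of $[0,K\delta_{k_0}]$. On $I_k$ the total variation is at most $CN_k\delta_k$ and the oscillation is at most $C\delta_k$. So the increments contained in $I_k$ contribute at most $CN_k\delta_k^p$. At most one increment has its upper endpoint in $I_k$ and its lower endpoint below $I_k$, and it contributes at most $C\delta_k^p$. Hence
$$\operatorname{Var}_p(\varphi)\le C\sum_kk^{-p/2}<\infty .$$

**Step 3: a bounded curve that stays away from its past.** Let $\omega(\tau)=\log\log\tau$, so that $\omega'=\delta^2$. Fix a smooth probability density $\chi$ supported in $[-1,1]$ and a large constant $\Lambda\ge1$. Define $X=(x,q)$ by
$$x(\tau)=\int\Gamma(\omega(\tau+u))\chi(u)\,du,\qquad q(\tau)=\delta(\tau)\big(\cos(\tau/\Lambda),\sin(\tau/\Lambda)\big).$$
For $|u|\le1$ we have $\|\Gamma(\omega(\tau+u))-\Gamma(\omega(\tau))\|\le C\delta(\tau)$. Since $\int\chi'=\int\chi''=0$, it follows that
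$$\|x(\tau)-\Gamma(\omega(\tau))\|+\|X'(\tau)\|+\|X''(\tau)\|\le C\delta(\tau), \tag{17}$$
with $C$ independent of $\Lambda$. We claim that for $\tau_0\le\tau<\tilde\tau$,
$$\|X(\tilde\tau)-X(\tau)\|\ge c\,\delta(\tau)\min(\tilde\tau-\tau,1). \tag{18}$$
There are three cases.

- If $\tilde\tau-\tau\le\Lambda$, then $\|q(\tilde\tau)-q(\tau)\|\ge\delta(\tau)\sin((\tilde\tau-\tau)/\Lambda)$.
- If $\tilde\tau\ge2\tau$, then $\|q(\tau)\|-\|q(\tilde\tau)\|\ge(1-2^{-1/2})\delta(\tau)$.
- Otherwise $\Lambda\delta(\tau)^2/4\le\omega(\tilde\tau)-\omega(\tau)\le1$. The embedding and (17) give $\|x(\tilde\tau)-x(\tau)\|\ge(c\sqrt\Lambda-C)\delta(\tau)$.

Fix $\Lambda$ so that the last bound is at least $\delta(\tau)$. This proves (18).

**Step 4: a coordinate whose gradient does not vanish.** The data $W(\Gamma(\omega))=\sin\omega$, with zero gradients, satisfy (13) by the embedding inequality. Extend $W$ to $\mathbb R^m$, and write $x_t=x(\tau_t)$. By (17),
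$$W(x_t)=\sin\omega(\tau_t)+O(\delta(\tau_t)^2),\qquad\|\nabla W(x_t)\|\le C\delta(\tau_t). \tag{19}$$
Define $z_0=0$ and
$$z_{t+1}=z_t-\alpha_t\big(z_t^3-z_t-W(x_t)\big).$$
For large $k_0$ we have $|W(x_t)|\le2$ and $\alpha_t\le1/11$. The update is then a nondecreasing map of $[-2,2]$ into itself, so $|z_t|\le2$ and $|\Delta z_t|\le C\alpha_t$. We claim that
$$\limsup_t|z_t^3-z_t-W(x_t)|>0. \tag{20}$$

Suppose not. Then $z_t^3-z_t-\sin\omega(\tau_t)\to0$. For large $j$, consider the window of times with $\omega(\tau_t)\in[2\pi j-\frac\pi2,2\pi j+\frac\pi2]$. On this window, $\sin\omega(\tau_t)$ increases from $-1+o(1)$ to $1-o(1)$. Hence $z_t<-1$ at its start and $z_t>1$ at its end.

Since $\Delta z_t\to0$, the window contains times $t<t'$ with $z_t=-\frac12+o(1)$ and $z_{t'}=\frac12+o(1)$. Then $\sin\omega(\tau_t)=\frac38+o(1)$ and $\sin\omega(\tau_{t'})=-\frac38+o(1)$. This contradicts monotonicity on the window and proves (20).

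**Step 5: energy balance.** On each block put $r(\tau)=\kappa\,y(\tau)$, where $\kappa\ge0$ depends on the block and is chosen below. The function $r$ is smooth because $y$ vanishes near the ends of blocks. Let $\xi=(X,y,r)$ and $\xi_t=\xi(\tau_t)$, and define
$$\nu_t=-\frac{\Delta\xi_t}{\alpha_t}+z_t\nabla W(x_t)-v_{t+1}\mathbf e_y,\qquad P_0=0,\qquad P_{t+1}=P_t+\langle\nu_t,\Delta\xi_t\rangle. \tag{21}$$
Here $\nabla W$ occupies the $x$-coordinates, and $\mathbf e_y$ is the unit vector in the $y$-direction.

Over a block, summation by parts gives $-\sum v_{t+1}\Delta y_t=\sum y_t\Delta v_t$. The change of $P_t$ over the block is therefore
$$\sum y_t\Delta v_t-\Big[\sum\frac{\|\Delta X_t\|^2+(\Delta y_t)^2}{\alpha_t}-\sum z_t\langle\nabla W(x_t),\Delta x_t\rangle\Big]-\kappa^2\sum\frac{(\Delta y_t)^2}{\alpha_t}. \tag{22}$$
A block has duration at most $2$. By (17), (19) and the definition of $y$, the bracket has absolute value at most $C_0\delta_k^2$, with $C_0$ independent of $K$ and $k_0$. Fix $K=\max(1,C_0/c_0)$. By (15), the first sum minus the bracket lies in $[0,C\delta_k^2]$. By Cauchy–Schwarz,
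$$\sum\frac{(\Delta y_t)^2}{\alpha_t}\ge\frac12\Big(\sum|\Delta y_t|\Big)^2\ge c\delta_k^2 .$$
So on each block we can choose $\kappa\in[0,C]$ for which (22) vanishes.

With this choice, $\|\xi'\|+\|\xi''\|\le C\delta$, and $P_t=0$ at the start of every block. It follows that
$$\|\nu_t\|\le C\delta(\tau_t),\qquad|P_t|\le C\delta(\tau_t)^2,\qquad\|\nu_{t+1}-\nu_t\|\le C\delta(\tau_t)\alpha_t. \tag{23}$$
For the last bound, treat the three terms of $\nu_t$ separately, using $\alpha_{t+1}\le\alpha_t$. The first is controlled by the bound on $\xi''$. The second is controlled by (19), $|\Delta z_t|\le C\alpha_t$, and Lipschitz continuity of $\nabla W$. The third is controlled by (14).

**Step 6: extension.** By (18) the points $\xi_t$ are distinct. We verify (13) for the data $(P_t,\nu_t)$ at these points. Let $s<t$, and write $\delta=\delta(\tau_s)$ and $\sigma=\tau_t-\tau_s$.

If $\sigma\ge1$, then $\|\xi_t-\xi_s\|\ge c\delta$, and the first two bounds in (23) give (13).

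If $\sigma<1$, then $\|\xi_t-\xi_s\|\ge c\delta\sigma$. The third bound in (23) gives $\|\nu_j-\nu_s\|\le C\delta\sigma$ for $s\le j\le t$. Consequently,
$$|P_t-P_s-\langle\nu_s,\xi_t-\xi_s\rangle|=\Big|\sum_{s\le j<t}\langle\nu_j-\nu_s,\Delta\xi_j\rangle\Big|\le C\delta^2\sigma^2 .$$
This again gives (13). The inequality with $s$ and $t$ exchanged follows from the two just proved. Hence there is a function $P$ on $\mathbb R^{m+4}$ with Lipschitz gradient such that $\nabla P(\xi_t)=\nu_t$ for all $t$.

**Step 7: the instance.** Put $w^t=(\xi_t,z_t)$, which is a bounded sequence, and
$$R(w)=P(\xi)+\tfrac14z^4-\tfrac12z^2-zW(x).$$
By (21) and the recursion for $z_t$,
$$w^{t+1}=w^t-\alpha_t\big(\nabla R(w^t)+v_{t+1}\mathbf e_y\big). \tag{24}$$
Let $\zeta$ be smooth, compactly supported, and equal to $1$ on an open ball containing every $w^t$. Define
$$\ell_1=2(\zeta y+M),\qquad\ell_2=2\big(\zeta\,(R-\theta\|w\|^2)+M\big),$$
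$$G(u_1,u_2)=-\int_0^{u_1}(\varphi(u)+M)\,du-2Mu_2,$$
with $M$ large enough that $0\le\ell_1,\ell_2\le4M$. The losses are bounded and satisfy (L). By Step 2, $G$ satisfies both (V$_p$) and (H$_\gamma$).

Run (6)–(7) with $n=b=2$, starting from $w^0$ and the weights $(v_0,1)$. The derivative of $\mathbb F$ in the second weight is $\ell_2/2-2M\le0$, so that weight remains $1$. The first weight moves to $v_t+\alpha_t(\varphi(v_t)-y_t)$, which equals $v_{t+1}$ by (16). Update (7) then coincides with (24). By induction, SPADE follows the prescribed trajectory. Along it,
$$\partial_z\mathbb F=z_t^3-z_t-W(x_t),$$
and (20) completes the proof. ∎
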